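# From Samples to Exactly Fair Decisions: How often must we defer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Canetti et al. showed that a calibrated score can be post-processed so that, on the decisions that are not deferred, all groups have exactly the same predictive values and error rates. Their post-processor must be given each group's score distribution exactly. We study how far this assumption can be removed, when the post-processor sees only $n$ random unlabeled scores from each of $k$ groups.

- Exact equality survives for every $n$ and every distribution. Combining deferral with mass averaging, we achieve it with an additional deferral rate of at most $\sqrt{2\ln(2ek)/n}$, whatever the number of possible scores. We prove a matching lower bound for all post-processors that defer equally often on all groups. The constant $\sqrt2$ is sharp as $k$ grows, and the order of magnitude is necessary even for approximate equality.
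- Deferral alone is much more expensive. With two groups and $m$ possible scores, it costs $\Theta(\min\{1,\sqrt{m/n}\})$. If it may draw $w$ scores on average, adaptively, it costs $\Theta(m/(m+w))$.
- Deferral cannot be avoided. With three or more possible scores, a non-deferring post-processor that exactly equalizes both predictive values from a bounded sample is independent of the truth whenever the base rates agree.

## 1 Introduction

A decision procedure that works from incomplete information makes mistakes, and we would like these to fall evenly on different groups. Four common measures of its mistakes are the positive and negative predictive values (PPV, NPV) and the false positive and false negative rates (FPR, FNR). Outside of degenerate cases, groups with different base rates cannot agree on all four [Cho17, KMR17].

Canetti, Cohen, Dikkala, Ramnarayan, Scheffler and Smith [CCD+19] found a way around this obstacle. They start from a score that is calibrated within each group, and *defer* some individuals to another decision maker. The deferrals are chosen so that the remaining scores have the same distribution in every group. Any common threshold then equalizes all four measures on the decided cases. For two groups, it suffices to defer a fraction of each group equal to the total variation distance between their score distributions.

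The deferral probabilities are computed from these distributions, which are called *accuracy profiles* (APs). In practice one only has samples from the APs, and substituting estimates generally destroys the exact equality. For fine-grained scores the problem is worse. Two samples from the same AP may have no score in common, and then the rule defers everybody. We therefore ask:

> Can a post-processor be exactly fair without knowing the APs? If so, how much more often must it defer?

We let the post-processor consult a random *panel* of $n$ unlabeled scores from each of the $k$ groups, one of which is the score being classified. Probabilities range over the panel, just as they range over the coins of any randomized post-processor. We call the post-processor *fair* if it equalizes the four measures and the deferral rate. Its *excess* is its deferral rate minus that of the rule of [CCD+19], which knows the APs.

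**Results: What cannot be dropped.** When the APs are known, PPV and NPV can often be equalized with no deferrals at all [BHH22, BL26]. We show that this depends on exact knowledge. Suppose that there are at least three scores, and that a non-deferring post-processor equalizes PPV and NPV on an open set of APs, however small. Then its decision is independent of the truth whenever the base rates are equal (Theorem 3.1). The proof uses unique factorization of polynomials. Calibration is also indispensable, even if the panel is labeled (Proposition 3.2).

**Results: The price of not knowing the APs.** With both calibration and deferrals, exact fairness is possible. The post-processors of [CCD+19] that equalize APs by deferral either keep a score unchanged or defer it. Among such *keep-or-defer* rules we identify one that is optimal for all APs simultaneously. Its worst-case excess grows as the square root of the number $m$ of possible scores (Theorem 4.1).

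The same paper suggests combining deferral with *mass averaging*, that is, pooling individuals and reporting their mean score, and leaves the study of this combination open. We show that the combination removes the dependence on $m$. It achieves excess at most $\sqrt{2\ln(2ek)/n}$, and its output is a calibrated score whose distribution is close to the original (Theorem 4.2).

No post-processor does substantially better, even one that gives up accuracy altogether (Theorem 4.3). As $n\to\infty$, our upper and lower bounds differ by a factor that tends to $1$ as $k$ grows. A lower bound of the same order holds when disparities of a small constant times $\sqrt{\ln k/n}$ are tolerated.

**Results: Sequential sampling.** A post-processor that chooses when to stop sampling can beat the square-root rate. For two groups and an average of $w$ draws, where $w$ is a multiple of $m$, the optimal excess of a keep-or-defer rule lies between $\frac{m-1}{w+m-1}$ and $\frac{m}{w+m}$ (Theorem 5.1). For example, with ten scores and an excess of 1%, the asymptotic formula of Theorem 4.1 calls for about 29,000 scores per group. The sequential rule uses at most 990 on average.

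The table shows the deferral rate that a fair post-processor needs on the worst pair of *identical* APs. If the APs were known, every entry would be zero.

| | Keep-or-defer | Unrestricted |
|---|---|---|
| $n$ scores per group | $\Theta(\min\{1,\sqrt{m/n}\})$ | $\Theta(1/\sqrt n)$ |
| $w\ge1$ scores on average | $\Theta(m/(m+w))$ | $\Omega(1/w)$, and $O(d/w)$ for $d$-bit scores |

**Extensions and open problems.** The last entry of the table is not tight. Its upper bound, proved in Appendix A, also loses a constant factor on the total variation term when the APs differ. We do not know whether excess $O(1/w)$ is possible with a constant independent of the set of scores.

### 1.1 Related work

Our setting, the keep-or-defer technique and mass averaging all come from [CCD+19]. Baumann, Hannák and Heitz [BHH22] and Benger and Ligett [BL26] find optimal non-deferring rules that equalize PPV and NPV, given the score distributions. Lazar Reich and Vijaykumar [RV21] reconcile calibrated scores with equal error rates by withholding information.

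Finite-sample guarantees for fair post-processing usually allow a violation of order $n^{-1/2}$. See Hou and Zhang [HZ24] and, for demographic parity with abstention, Schreuder and Chzhen [SC21]. The closest exception is the work of Chzhen et al. [CDH+20], who use ranks to obtain exact demographic parity in the same sample-averaged sense as ours. That criterion does not involve the true type and needs no deferrals. Theorem 3.1 shows that predictive values behave differently. We know of no earlier bounds on the deferral rate needed for exact equality of the four measures under unknown APs.

Several of our tools are classical. Placing the individual inside the sample is the idea behind conformal prediction [VGS05]. The necessity half of Lemma 4.1 is the completeness argument of unbiased estimation [Hal46], and the rule in Theorem 4.1 is the exact matching used in observational studies. Lemma 4.2 is a majorization fact, proved by Rado's separation argument [Rad52]; see [BJ16] for the general theory. The Cauchy–Schwarz step in Theorem 4.3 is in the spirit of [BL96].

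Our sequential rules are Bernoulli factories [KO94]. Huber [Hub16] showed that linear factories have cost inversely proportional to their slack, which is the phenomenon behind our $1/w$ rate. Our sequential lower bound adapts the sequential Cramér–Rao argument [Wol47].

## 2 Preliminaries

### 2.1 Accuracy profiles

There are $k\ge2$ disjoint groups and a finite set $\Sigma\subset[0,1]$ of $m\ge2$ scores. Except in Section 3.2, the scores are *groupwise calibrated*. Thus a random member of group $g$ has a score $s\sim P_g$, and given $s$, her true type $Y\in\{0,1\}$ equals $1$ with probability $s$.

We call $P=(P_1,\dots,P_k)$ the AP. The mean of $P_g$ is the base rate $\mathsf{BR}_g$, and its distribution function is $F_g$. The APs form a product of simplices, and "open" always refers to this space. An AP has *full support* if every $P_g(s)$ is positive. In the *uniform AP*, every $P_g(s)$ equals $1/m$. Define
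$$\Delta(P)=1-\sum_{s}\min_gP_g(s),\qquad \kappa(P)=\max_{g,h}\max_t|F_g(t)-F_h(t)|.$$
For two groups, $\Delta$ is the total variation distance. In general $\kappa\le\Delta$, because the $P_g$ share a common part of mass $1-\Delta$.

### 2.2 Post-processors that sample

**Definition 2.1.** An *$n$-sample post-processor* is a randomized function of an individual's score $s$, her group $g$, and a list of *references*. These are $n-1$ draws from $P_g$ and $n$ draws from each other $P_h$, all independent of each other and of the individual. The references together with $s$ form the *panel*. An *ordinary* post-processor uses only $s$ and $g$.

A post-processor is *hard* if its outputs lie in $\{0,1,\bot\}$, where $\bot$ denotes a deferral. It is *soft* if they lie in $\Sigma\cup\{\bot\}$. It is *keep-or-defer* if it always outputs $s$ or $\bot$. Labels for the references would add nothing, since by calibration they can be simulated.

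### 2.3 Fairness measures

Let $\delta_g$ be the probability of deferring a random member of group $g$. For $o\neq\bot$, let
$$T_g(o,y)=\Pr[\text{output}=o,\ Y=y\mid\text{group } g].$$
For an $n$-sample post-processor, these quantities are polynomials in $P$. For a hard one, the four measures in group $g$ are
$$\mathsf{PPV}=\frac{T_g(1,1)}{T_g(1,0)+T_g(1,1)},\qquad \mathsf{NPV}=\frac{T_g(0,0)}{T_g(0,0)+T_g(0,1)},$$
$$\mathsf{cFPR}=\frac{T_g(1,0)}{T_g(0,0)+T_g(1,0)},\qquad \mathsf{cFNR}=\frac{T_g(0,1)}{T_g(0,1)+T_g(1,1)}.$$
A measure is *equalized up to $\alpha$* if it is undefined in all groups, or if it is defined in all groups and any two of its values differ by at most $\alpha$. "Equalized" means $\alpha=0$.

**Definition 2.2.** A hard post-processor is *$\alpha$-fair* at $P$ if it equalizes the four measures and $\delta_g$ up to $\alpha$. It is *fair* if it is $0$-fair. A hard or soft post-processor is *balanced* at $P$ if $T_g$ does not depend on $g$. Its *excess* at $P$ is $\max_g\delta_g-\Delta(P)$.

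A balanced hard post-processor is fair. A balanced soft post-processor stays balanced when followed by any group-blind rule that maps $\bot$ to $\bot$, such as a common threshold.

Write $\mu_g(s)$ for the probability that a member of group $g$ has score $s$ and is not deferred.

**Fact 2.1.** *A keep-or-defer post-processor is balanced exactly when $\mu_g$ does not depend on $g$. Since $\mu_g\le P_g$, it then defers at rate at least $\Delta(P)$. Equality holds for the rule of [CCD+19] that keeps $s$ with probability $\min_hP_h(s)/P_g(s)$.*

## 3 The Limits of Post-Processing from Samples

In this section there are two groups. For $o\in\{0,1\}$, let $T^o$ be the $2\times2$ matrix with entries $T_g(o,y)$, with rows indexed by $g$ and columns by $y$. If PPV is equalized, then $\det T^1=0$. If NPV is equalized, then $\det T^0=0$.

### 3.1 Impossibility without deferrals

**Theorem 3.1.** *Let $m\ge3$. Suppose that a hard $n$-sample post-processor never defers, and equalizes PPV and NPV on a nonempty open set of APs. Then, in each group:*

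*(a) Its output is independent of $Y$ at every AP with $\mathsf{BR}_1=\mathsf{BR}_2$.*

*(b) Unless its output on that group is constant, the output is negatively correlated with $Y$ at every full-support AP on one side of the hyperplane $\mathsf{BR}_1=\mathsf{BR}_2$.*

Three scores are needed: with two, reporting whether the score is the higher one equalizes PPV and NPV. The idea of the proof is that such a post-processor yields a factorization of the polynomial $\mathsf{BR}_2-\mathsf{BR}_1$, which has degree one.

*Proof of Theorem 3.1.* Work in the ring of real polynomials in the $2(m-1)$ free coordinates of $P$. The polynomials $\det T^0$ and $\det T^1$ vanish on an open set, so they are zero.

By unique factorization, a singular $2\times2$ matrix over this ring is a column times a row. (Divide a nonzero row by the gcd of its entries. Both rows are polynomial multiples of the result.) Write $T^o=\lambda^ou^o$. Let $\Lambda$ have columns $\lambda^0,\lambda^1$, and let $U$ have rows $u^0,u^1$.

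Nobody is deferred, so row $g$ of $T^0+T^1=\Lambda U$ is $(1-\mathsf{BR}_g,\mathsf{BR}_g)$. Hence
$$\det\Lambda\cdot\det U=\mathsf{BR}_2-\mathsf{BR}_1.\tag{1}$$
The joint distribution of the output and $Y$ in group $g$ is the matrix $\operatorname{diag}(\lambda^0_g,\lambda^1_g)\,U$. Its determinant is the covariance of these two bits:
$$\mathrm{Cov}_g=\lambda_g^0\lambda_g^1\det U.\tag{2}$$
By (1), one of $\det\Lambda$ and $\det U$ is a nonzero constant.

Suppose first that it is $\det U$, so that $u^0$ and $u^1$ never vanish. If $P_g$ is the point mass at $s$, the output is independent of $Y$ in group $g$. By (2), one of $\lambda_g^0,\lambda_g^1$ is then zero, so the output on group $g$ is almost surely a single value. By continuity, this value does not depend on the other group's distribution. Call it $o_g(s)$.

Now let $P_1$ and $P_2$ be the point masses at $s$ and $s'$.

- If $o_1(s)=o_2(s')$, then $\Lambda$ has a zero column, and (1) gives $s=s'$.
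- If $o_1(s)\ne o_2(s')$, then $\Lambda$ has exactly one nonzero entry in each row and column, and (1) gives $s\ne s'$.

So $o_1(s)=o_2(s')$ if and only if $s=s'$. This makes $o_1:\Sigma\to\{0,1\}$ injective, contradicting $m\ge3$.

Therefore $\det\Lambda$ is a constant $c\ne0$, and
$$\mathrm{Cov}_g=\lambda_g^0\lambda_g^1\,(\mathsf{BR}_2-\mathsf{BR}_1)/c.$$
Uncorrelated bits are independent, which gives (a).

For (b), note that every input has positive probability at a full-support AP. If both outputs are possible on group $g$, then $\lambda_g^0\lambda_g^1$ never vanishes on the connected set of full-support APs. It therefore has constant sign there, and $\mathrm{Cov}_g$ changes sign across the hyperplane. ∎

### 3.2 Impossibility without calibration

Here an *instance* is an arbitrary pair of distributions on $\Sigma\times\{0,1\}$, and the references come with their true types.

**Proposition 3.2.** *A hard $n$-sample post-processor that equalizes PPV and NPV on a nonempty open set of instances always defers.*

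*Proof.* As before, each $\det T^o$ is a polynomial in the instance and vanishes identically. Take uniform scores, with types independent of the scores and base rates $1/3$ and $2/3$. Then $\det T^o=r_1r_2/3$, where $r_g$ is the probability of output $o$ in group $g$. So some $r_g$ is zero.

Every input has positive probability at this instance, so $o$ is never output on that group. Now take a full-support instance in the open set. The predictive value of $o$ is undefined in one group, hence in both. Thus $o$ is never output at all. ∎

## 4 Post-Processing from Samples with Deferrals

### 4.1 A condition for exact balance

Let $N_g(s)$ be the number of panel members in group $g$ with score $s$, so that $N/n$ is the empirical AP. The law of $N$ does not depend on the group of the individual being classified.

Given an $n$-sample post-processor $D$ and a value of $N$, define an ordinary post-processor $D_N$. On an input $(s,g)$ with $N_g(s)\ge1$, it runs $D$, using the other members of $N$ in random order as references. Conversely, any family $(D_N)$ of ordinary post-processors defines an $n$-sample post-processor.

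**Lemma 4.1.** *The following are equivalent:*

1. *$D$ is balanced at every AP.*
2. *$D$ is balanced on some nonempty open set of APs.*
3. *For every $N$, the post-processor $D_N$ is balanced at the AP $N/n$.*

*Proof.* Condition on $N$. The individual's score then has law $N_g/n$, and the references are in uniformly random order. Given all the scores, her type is $1$ with probability $s$. Therefore
$$T_g=\mathbb E\,[T_g^N],\tag{3}$$
where $T^N_g$ is the table of $D_N$ at $N/n$. So 3 implies 1, and clearly 1 implies 2.

Assume 2, and let $\phi(N)=T^N_g(o,y)-T_h^N(o,y)$. Then
$$\mathbb E\,\phi(N)=\sum_Nc_N\,\phi(N)\prod_{j,s}P_j(s)^{N_j(s)},$$
where each $c_N>0$ is a product of multinomial coefficients. This polynomial is homogeneous in each $P_j$ and vanishes on an open set of APs. It therefore vanishes on an open subset of $\mathbb R^{km}$. So all its coefficients are zero, which is 3. ∎

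### 4.2 Equalizing APs by deferral alone

The *matching rule* keeps the individual's score with probability $\min_hN_h(s)/N_g(s)$. Let $\gamma_k$ be the expected maximum of $k$ independent standard Gaussians. Recall that $\gamma_2=1/\sqrt\pi$ and $\gamma_k\sim\sqrt{2\ln k}$.

**Theorem 4.1.**

*(a) The matching rule is balanced at every AP, with excess at most $\sqrt{2m\ln k/n}$.*

*(b) Any keep-or-defer $n$-sample post-processor that is balanced on a nonempty open set defers at least as often as the matching rule, at every AP.*

*(c) At the uniform AP, the deferral rate of the matching rule is at least $(1-1/m)/\sqrt{1+6n/m}$. For fixed $k,m$ and $n\to\infty$, it equals $(\gamma_k+o(1))\sqrt{(m-1)/n}$.*

In particular, when $m\gg n$, such a post-processor must defer almost everyone, even though the groups are identical.

*Proof.* By Fact 2.1 and Lemma 4.1, the matching rule is balanced and defers at rate $\mathbb E\,\Delta(N/n)$. For a post-processor as in (b), each $D_N$ is balanced at $N/n$, and so defers at rate at least $\Delta(N/n)$. With (3), this proves (b).

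For (a), let $q=\min_gP_g(s)$. Each $N_g(s)$ stochastically dominates $\mathrm{Bin}(n,q)$. So for $\theta\ge0$,
$$\mathbb E\,e^{\theta(nq-N_g(s))}\le e^{nq(e^{-\theta}-1+\theta)}\le e^{nq\theta^2/2}.$$
The usual maximal inequality gives $q-\mathbb E\min_gN_g(s)/n\le\sqrt{2q\ln k/n}$. Sum over $s$ and apply Cauchy–Schwarz.

For (c), let $Z=N_1(s)-N_2(s)$. Looking only at groups 1 and 2 shows that the rate is at least $\frac m{2n}\mathbb E|Z|$. The variable $Z$ is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$. It has variance $v=2n(m-1)/m^2$, and $\mathbb EZ^4\le v+3v^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge \frac{v^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac v{\sqrt{1+3v}},$$
which yields the first bound.

The exact rate is $m\,\mathbb E\max_g(1/m-N_g(s)/n)$. The $k$ terms in the maximum are independent and centered, with variance $(m-1)/(m^2n)$. The central limit theorem gives the asymptotic formula, since bounded second moments provide uniform integrability. ∎

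### 4.3 Adding mass averaging

**Theorem 4.2.** *There is a soft $n$-sample post-processor, computable by linear programming, with the following properties at every AP $P$.*

*(a) It is balanced, and its output is groupwise calibrated.*

*(b) Its deferral rate $\delta$ is at most $\kappa(P)+\sqrt{2\ln(2ek)/n}$. In particular, its excess is at most $\sqrt{2\ln(2ek)/n}$.*

*(c) If $\delta<1$, the distribution function $F$ of its non-deferred outputs satisfies $|F(t)-F_g(t)|\le\delta$ for all $g$ and $t$.*

Part (c) says that little information is lost. For instance, thresholding a calibrated score at $1/2$ has error rate $\mathbb E\min(s,1-s)$, the expectation of a 1-Lipschitz function. So our error rate on decided cases is within $\delta$ of the best error rate attainable from the original score in each group, with no deferrals and no fairness constraint.

The proof replaces equality of scores by interlacing. Sorted samples from similar distributions interlace after a small shift, even if they have no score in common. The next lemma shows that this is enough.

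**Lemma 4.2.** *Let $x_1\le\dots\le x_n$ and $0\le r<n$. Suppose that $x_i\le z_i\le x_{i+r}$ for $i=1,\dots,n-r$. Then $z=Wx$ for a nonnegative $(n-r)\times n$ matrix $W$ whose rows sum to $1$ and whose columns sum to at most $1$.*

*Proof.* It suffices to show that $z$ is a convex combination of the vectors $(x_{\sigma(i)})_i$, over injections $\sigma:[n-r]\to[n]$. By the separating hyperplane theorem, it is enough to find, for each $c\in\mathbb R^{n-r}$, an injection with $\sum_i c_iz_i\le\sum_i c_ix_{\sigma(i)}$.

Send the indices with $c_i<0$, in increasing order, to $1,2,\dots$. Send the other indices, in decreasing order, to $n,n-1,\dots$. This map is injective. In the first case $\sigma(i)\le i$, so $x_{\sigma(i)}\le z_i$. In the second case $\sigma(i)\ge i+r$, so $x_{\sigma(i)}\ge z_i$. The inequality thus holds term by term. ∎

*Proof of Theorem 4.2.* Let $x^g_1\le\dots\le x^g_n$ be the panel scores of group $g$, and let $r=n\kappa(N/n)$, which is an integer. If $r=n$, defer.

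Otherwise fix $i\le n-r$. Fewer than $i$ entries of list $h$ lie strictly below $x_i^h$. By the definition of $r$, fewer than $i+r$ entries of list $g$ do. Hence $x^h_i\le x^g_{i+r}$ for all $g,h$. The numbers $z_i=\max_hx_i^h$ therefore satisfy
$$x_i^g\le z_i\le x_{i+r}^g\qquad\text{for every }g.\tag{4}$$
Let $W^g$ be a matrix given by Lemma 4.2, chosen as a function of $N$.

On input $(s,g)$, choose a uniformly random position $j$ with $x_j^g=s$. Select index $i$ with probability $W^g_{ij}$ and output $z_i$. With the remaining probability, defer.

Given $N$, the position $j$ is uniform on $[n]$. So in every group,
$$\Pr[i\text{ is selected}\mid N]=\frac1n,\qquad\Pr[i\text{ is selected},\,Y=1\mid N]=\frac1n\sum_jW^g_{ij}x_j^g=\frac{z_i}n.$$
Averaging over $N$ proves (a), and shows that $\delta=\mathbb E\,r/n$.

For (b), let $\hat F_g$ be the empirical distribution function of list $g$, and let $M=\max_g\|\hat F_g-F_g\|_\infty$. Then $r/n\le\kappa(P)+2M$. The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that $\Pr[\|\hat F_g-F_g\|_\infty>u]\le2e^{-2nu^2}$. Thus
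$$\mathbb EM^2\le\int_0^\infty\min\{1,2ke^{-2nv}\}\,dv=\frac{\ln(2ek)}{2n},$$
and (b) follows.

For (c), the inequalities (4) give
$$\hat F_g(t)-\frac rn\ \le\ \frac{\#\{i:z_i\le t\}}n\ \le\ \hat F_g(t).$$
This also holds when $r=n$. Taking expectations gives $F_g-\delta\le(1-\delta)F\le F_g$. Hence $F-F_g\le\delta F$ and $F_g-F\le\delta(1-F)$. ∎

### 4.4 A lower bound for all post-processors

We now show that Theorem 4.2 is optimal, already for two scores. We assume nothing about the form or the accuracy of the post-processor.

**Theorem 4.3.** *Let $\Sigma=\{1/4,3/4\}$, and let $D$ be a hard $n$-sample post-processor.*

*(a) If $D$ is fair on a nonempty open set of APs, then its excess at the uniform AP is at least $(\gamma_k-o(1))/\sqrt n$. Here $o(1)$ depends only on $n$ and $k$, and tends to $0$ as $n\to\infty$.*

*(b) If $D$ is $\alpha$-fair and has excess at most $\eta$ at every full-support AP, then*
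$$\max\{\eta,14\alpha\}\ \ge\ \frac1{11}\min\Big\{\frac12,\sqrt{\frac{\ln k}n}\Big\}.$$

Since $\gamma_k/\sqrt{2\ln(2ek)}\to1$, part (a) matches the leading constant of Theorem 4.2. Part (b) matches its order for all $n$ and $k$.

We first show that, with these two scores, the four measures determine who is deferred.

**Lemma 4.3.** *Let $\Sigma=\{1/4,3/4\}$. If $D$ is $\alpha$-fair at $P$, then $|\mu_g(s)-\mu_h(s)|\le7\alpha$ for all $g,h,s$. Consequently $\delta_g\ge\Delta(P)-14\alpha$ for all $g$.*

*Proof.* If one group is always deferred, then PPV and NPV are undefined in all groups, and every $\mu_g$ is zero. Otherwise, let $\beta_g$ and $\rho_g$ be the probabilities of $Y=1$ and of output $1$ among the decided members of group $g$. In each group,
$$\beta=\rho\,\mathsf{PPV}+(1-\rho)(1-\mathsf{NPV}),\qquad\rho=\beta\,(1-\mathsf{cFNR})+(1-\beta)\,\mathsf{cFPR}.$$
A predictive value that is undefined in all groups has coefficient zero here, and we set it to $1/2$.

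By calibration, $\beta$, $\mathsf{PPV}$ and $1-\mathsf{NPV}$ all lie in $[1/4,3/4]$. Subtracting the identities for two groups gives
$$|\beta_g-\beta_h|\le\alpha+\tfrac12|\rho_g-\rho_h|,\qquad|\rho_g-\rho_h|\le\alpha+|\beta_g-\beta_h|.$$
Therefore
$$|\beta_g-\beta_h|\le3\alpha.\tag{5}$$
Calibration also gives $\mu_g(3/4)=(1-\delta_g)(2\beta_g-\frac12)$ and $\mu_g(1/4)=(1-\delta_g)(\frac32-2\beta_g)$. All factors lie in $[0,1]$, so these quantities differ across groups by at most $\alpha+6\alpha$. Finally,
$$1-\delta_g=\sum_s\mu_g(s)\le\sum_s\big(\min_hP_h(s)+7\alpha\big)=1-\Delta(P)+14\alpha.\qquad∎$$

*Proof of Theorem 4.3.* For (a), consider the keep-or-defer post-processor that keeps the score exactly when $D$ decides. By Lemma 4.3 with $\alpha=0$, it is balanced on an open set. Apply Theorem 4.1(b) and (c) with $m=2$.

For (b), put $\varepsilon=\max\{\eta,14\alpha\}$ and $t=\min\{1/2,\sqrt{\ln k/n}\}$. Write $p_g=P_g(3/4)$, so that $\Delta(P)=\max_gp_g-\min_gp_g$. Let $f\ge0$ be the probability that $D$ defers a member of group 1, as a function of her score and the references. By Lemma 4.3 and the hypothesis,
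$$|\mathbb E_Pf-\Delta(P)|\le\varepsilon\quad\text{for every full-support }P.\tag{6}$$
We show that a nonnegative function cannot satisfy (6) with small $\varepsilon$.

Let $\mathbb E$ denote expectation at the uniform AP. Encode the panel scores as $\xi_{g,i}=\pm1$, with $+1$ for $3/4$. The likelihood ratio for changing $p_g$ from $1/2$ to $(1+u)/2$ is $\ell_g(u)=\prod_{i=1}^n(1+u\xi_{g,i})$. Let $L=\frac1k\sum_g\ell_g(t)$. By (6),
$$\mathbb Ef\le\varepsilon,\qquad\mathbb E[fL]\ge \frac t2-\varepsilon,\qquad\mathbb E[f\ell_g(t)\ell_h(t)]\le \frac t2+\varepsilon\quad(g\ne h).$$
For the diagonal terms, note that $\ell_g(t)^2=(1+t^2)^n\,\ell_g(t')$ with $t'=2t/(1+t^2)<1$. Since $(1+t^2)^n\le k$ and $t'/2\le t$, inequality (6) gives $\mathbb E[f\ell_g(t)^2]\le k(t+\varepsilon)$. Averaging over all pairs $(g,h)$ gives $\mathbb E[fL^2]\le3t/2+2\varepsilon$.

Suppose that $\varepsilon<t/11$. Since $f\ge0$, Cauchy–Schwarz gives
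$$\frac{81}{484}t^2\le\Big(\frac t2-\varepsilon\Big)^2\le(\mathbb E[fL])^2\le\mathbb Ef\cdot\mathbb E[fL^2]\le\varepsilon\Big(\frac{3t}2+2\varepsilon\Big)\le\frac{74}{484}t^2,$$
a contradiction. ∎

## 5 Sequential Sampling

In this section there are two groups. A *sequential* post-processor requests independent draws from $P_1$ and $P_2$ adaptively, and halts with probability one. Its *cost* at $P$ is its expected number of draws on a random member of a uniformly random group.

**Theorem 5.1.**

*(a) Let $w=mB$ for an integer $B\ge1$. There is a sequential keep-or-defer post-processor that, at every AP, is balanced, has cost at most $w$, and has excess at most $m/(w+m)$.*

*(b) Suppose that a sequential keep-or-defer post-processor is balanced in a neighborhood of the uniform AP, and has cost $w$ at that AP. Then its excess there is at least $(m-1)/(w+m-1)$.*

*(c) For $\Sigma=\{1/4,3/4\}$, the bound $1/(w+1)$ of part (b) holds for every hard sequential post-processor that is fair in such a neighborhood.*

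The construction uses a gambler's ruin walk. In an *$(a,b)$-race*, where $a,b\in[0,1]$ and $a+b>0$, a counter starts at $1$. At each step it moves up with probability $a/2$, moves down with probability $b/2$, and otherwise stays put. The race is *won* on reaching $0$ and *lost* on reaching $B+1$. Let $\pi(a,b)$ be the probability of winning, and let $S(a,b)$ be the expected number of steps.

**Lemma 5.1.** *The function $G(a,b)=a\,\pi(a,b)$ is symmetric. Moreover,*
$$\tfrac B{B+1}\min\{a,b\}\le G(a,b)\le\min\{a,b\},\qquad a\,S(a,b)+b\,S(b,a)=2B.$$

*Proof.* Let $Z=\sum_{i=0}^Ba^ib^{B-i}$. By the gambler's ruin formula, the race is lost with probability $a^B/Z$. So $G(a,b)=a-a^{B+1}/Z$, which is symmetric because $(a-b)Z=a^{B+1}-b^{B+1}$. If $a\le b$, then $Z\ge(B+1)a^B$, and the bounds on $G$ follow.

For $a\ne b$, Wald's identity gives $S(a,b)\,(a-b)/2=(B+1)a^B/Z-1$. Hence
$$a\,S(a,b)+b\,S(b,a)=\frac2{a-b}\Big((B+1)\frac{a^{B+1}-b^{B+1}}Z-(a-b)\Big)=2B.$$
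For $a=b$, the counter makes $B$ moves on average, and each takes $1/a$ steps on average. ∎

*Proof of Theorem 5.1.* (a) On input $(s,g)$, run a race in which each step draws one score from a uniformly random group. If the drawn score equals $s$, move up when it came from group $g$ and down when it came from the other group $h$. Keep $s$ if the race is won.

This is a $(P_g(s),P_h(s))$-race. So $\mu_g(s)=G(P_1(s),P_2(s))$ in both groups, and the rule is balanced. By Lemma 5.1, its excess is at most $1/(B+1)=m/(w+m)$, and each score contributes at most $B$ to its cost.

(b) We use the following inequality [KCG16, Lemma 1]. For a sequential procedure, full-support APs $P$ and $P'$, and an event $E$ determined when the procedure halts,
$$\mathrm{kl}\big(\Pr\nolimits_P[E],\Pr\nolimits_{P'}[E]\big)\le\sum_h\mathbb E_P[\text{number of draws from group }h]\cdot\mathrm{KL}(P_h\|P'_h).\tag{7}$$
Here $\mathrm{kl}(x,y)=\int_x^y\frac{u-x}{u(1-u)}\,du$ is the binary relative entropy.

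Fix a score $s$. Let $\zeta=1-1/m$ and $z(s')=\mathbf 1[s'=s]-1/m$, so that $z(s)=\|z\|_2^2=\zeta$. For small $t\ge0$, let $P_1^t=(1+tz)/m$ and $P_2^t=(1-tz)/m$. In both groups,
$$\mathrm{KL}(P_h^0\|P_h^t)=\frac{\zeta t^2}{2m}+O(t^3).$$

Let $a_g(t)$ be the probability of keeping the input $(s,g)$ at $P^t$. Let $w_{g,s}$ be the expected number of draws on this input at $P^0$. Balance says that $(1+t\zeta)a_1(t)=(1-t\zeta)a_2(t)$. Thus $a_1(0)=a_2(0)=:a$, and
$$a_2(t)-a_1(t)=t\zeta\,\big(a_1(t)+a_2(t)\big).\tag{8}$$

The integral formula shows that $\mathrm{kl}(x,y)\ge(x-y)^2/(2V)$, where $V$ is the maximum of $u(1-u)$ between $x$ and $y$. So (7) gives first that $a_g(t)\to a$ as $t\to0$, and then that
$$|a_g(t)-a|\le t\sqrt{a(1-a)\,\zeta\, w_{g,s}/m}+o(t).$$
Let $w_s=(w_{1,s}+w_{2,s})/2$. Dividing (8) by $t$, letting $t\to0$, and using concavity of the square root, we obtain
$$2\zeta a\le2\sqrt{a(1-a)\,\zeta\,w_s/m}.$$
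Hence $(m-1)a\le(1-a)w_s$, that is, $1-a\ge(m-1)/(w_s+m-1)$. The average of $w_s$ over $s$ is $w$, so Jensen's inequality completes the proof.

(c) The proof of Lemma 4.3 applies unchanged to sequential post-processors. It reduces (c) to (b), as in the proof of Theorem 4.3(a). ∎

## 6 Models of Sampling

Three aspects of the model affect how these results should be read.

**Fresh references.** Our equalities average over the references. They describe a system that draws fresh references for each decision, and they need not hold conditionally on one stored sample. The post-processors of Section 4 can also be run on a batch of $n$ applicants per group who serve as each other's references. The equalities then hold conditionally on all the scores in the batch.

**Prior knowledge.** The lower bounds for exact fairness require it only on an arbitrarily small open set. A post-processor that is promised an AP within $10^{-100}$ of uniform faces the same bounds as one that is promised nothing.

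**Unequal deferral rates.** Some methods in [CCD+19] defer on only one group. We use equal rates for the factor $\sqrt{\ln k}$, for the sharp constants, and in Section 5. The dependence on $n$ and $m$ in Section 4 does not need them, as we now show for two groups.

First, suppose that a keep-or-defer rule equalizes the distribution of the kept scores on an open set. Run it also on an independent member of the other group, with a fresh panel, and keep the score only if both runs keep. This $2n$-sample rule is balanced, and keeps with probability $(1-\delta_1)(1-\delta_2)$. By Theorem 4.1, at the uniform AP,
$$\delta_1+\delta_2\ge\frac{1-1/m}{\sqrt{1+12n/m}}.$$

Second, inequality (5) does not use equal rates. Deferral changes the fraction of high scores in group $g$ by at most $\delta_g$, so (5) implies $\delta_1+\delta_2\ge\Delta(P)-6\alpha$. Repeat the proof of Theorem 4.3(b), with $f$ averaged over the two groups. The only change is that now $\mathbb E[fL]\ge t/4-\varepsilon$, and the conclusion holds with $1/33$ in place of $1/11$.

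## Appendix A: Sequential Sampling for a Fixed Threshold

If the threshold is fixed in advance, the whole AP need not be equalized. The cost can then be made linear in the number of bits of a score, at the expense of a constant factor on $\Delta$.

**Proposition A.1.** *Let $k=2$ and $d\ge1$, and suppose that distinct scores differ by at least $2^{-d}$. Fix a threshold and an integer $B\ge1$. There is a sequential post-processor that outputs either the threshold decision or $\bot$, and that at every AP is balanced, has cost $O(dB)$, and defers at rate at most $9\Delta(P)+3/(B+1)$.*

*Proof.* The threshold splits $\Sigma$ into two sides. Let $A$ be the side containing the individual's score, and let $a=P_1(A)$ and $b=P_2(A)$. She receives the threshold decision if she passes two tests. The first equalizes the mass on $A$, and the second equalizes the mean score.

*First test.* Run the race of Theorem 5.1(a), moving whenever the drawn score lies in $A$. In either group, the probability of lying in $A$ and passing is $G_A=G(a,b)$. Given this event, her score has law $Q_g=P_g(\cdot\mid A)$.

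*Second test.* Draw a partner from the other group's conditional law, by rejection sampling. Whichever group she belongs to, this gives a pair $(s_1,s_2)\sim Q_1\times Q_2$. Let $X=s_1-s_2$, and pass if $X=0$. Otherwise $|X|$ lies in one of the intervals $I_j=(2^{-j-1},2^{-j}]$, where $0\le j\le d$. Define
$$a_j=2^j\,\mathbb E\big[|X|\,\mathbf 1[X\in I_j]\big],\qquad b_j=2^j\,\mathbb E\big[|X|\,\mathbf 1[-X\in I_j]\big].$$
Run an $(a_j,b_j)$-race if $X>0$, and a $(b_j,a_j)$-race if $X<0$. Pass if the race is won. To perform a step, draw a fresh pair with difference $X'$. If $|X'|\in I_j$, move with probability $2^{j-1}|X'|$, upward if $X'$ has the sign of $X$ and downward otherwise.

*Balance.* The probability $h(X)$ of passing the second test is the same function of $X$ in both groups. By Lemma 5.1,
$$\mathbb E[h(X)X]=\sum_j2^{-j}\big(G(a_j,b_j)-G(b_j,a_j)\big)=0,$$
where we omit indices with $a_j=b_j=0$. So the decided mass $G_A\,\mathbb E[h(X)]$ and its type-1 part $G_A\,\mathbb E[h(X)s_g]$ do not depend on $g$.

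*Cost.* The first test costs at most $B$ per side. We have $\Pr[X\in I_j]\le2a_j$ and $\Pr[-X\in I_j]\le2b_j$. By Lemma 5.1, the second test therefore draws at most $1+4B(d+1)$ pairs on average. A pair takes $1/a+1/b$ draws on average, and the test is reached with probability $G_A\le\min\{a,b\}$. The total cost is $O(dB)$.

*Deferrals.* The first test defers at rate at most $\Delta(P)+1/(B+1)$. Once reached, the second test defers with probability at most
$$2\sum_j\big(a_j+b_j-2G(a_j,b_j)\big)\le2\sum_j|a_j-b_j|+\frac2{B+1},$$
since $\sum_j\min\{a_j,b_j\}\le1/2$. Moreover,
$$\sum_j|a_j-b_j|\le d_{TV}(X,-X)\le2\,d_{TV}(Q_1,Q_2).$$
Assume by symmetry that $a\le b$. Then
$$G_A\,d_{TV}(Q_1,Q_2)\le\sum_{s\in A}\Big(\frac abP_2(s)-P_1(s)\Big)_+\le\sum_{s\in A}|P_1(s)-P_2(s)|.$$
Summed over the two sides, the right-hand side is $2\Delta(P)$. So the second test defers at total rate at most $8\Delta(P)+2/(B+1)$. ∎
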